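# An Upper Bound Theorem for Approximate Vertex Enumeration and the Cost of Concave Minimization over a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a polytope defined by $m$ inequalities in a fixed dimension $n$, and ask how many vertices are needed if it may be enlarged by a factor $1+\varepsilon$ about a central point. The classical bounds are $O(m^{\lfloor n/2\rfloor})$ and $O(\varepsilon^{-(n-1)/2})$. We prove a bound in both parameters. For $m=\varepsilon^{-\mu/2}$, with $\mu>0$ fixed, a random relaxation of the right-hand sides leaves at most $\varepsilon^{-n\mu/(2\mu+2)-o(1)}$ faces in expectation. The exponent is best possible whenever $\mu$ is an integer and $\mu+1$ divides $n$. For the other integers $\mu\le n-1$ it is within $1/2$ of the best. The same bounds hold for the number of evaluations needed to minimize over the polytope, within $\varepsilon$, a function that is concave and bounded on the doubled polytope. The computed solution is feasible and has a certified error.

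**Key words:** Concave programming problem, Outer approximation method, Polytope approximation, Smoothed complexity, Upper bound theorem

## 1. Introduction

A concave function attains its minimum over a polytope at a vertex. Outer approximation methods therefore enclose the feasible set in a polytope and evaluate the objective function at its vertices (Falk and Hoffman [13]; Thieu et al. [20]; Horst and Tuy [16]). Yamada and Tanaka [21] showed how such a method can return a feasible solution with a certified error while generating no redundant inequality. They avoided redundant inequalities because these complicate the computation of the vertex set. The size of that set remains an obstacle even when every inequality is essential.

Two bounds are classical in fixed dimension $n$. By McMullen's upper bound theorem [18], a polytope with $m$ facets has $O(m^{\lfloor n/2\rfloor})$ vertices. By a theorem of Bronshtein and Ivanov [6], dual to that of Dudley [10], every convex body can be approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-(n-1)/2})$ vertices. Arya, Arya, da Fonseca and Mount [3] extended the latter bound to the total number of faces, and there are refinements for bodies of small volume [4]. The first bound ignores the tolerance, and the second ignores the number of inequalities. We know of no earlier bound in terms of $m$ and $\varepsilon$ that improves on the smaller of the two.

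The purpose of this paper is to prove such a bound. Put
$$\Gamma(m,\varepsilon):=\exp\left(\frac{n}{\dfrac1{\ln m}+\dfrac2{\ln(1/\varepsilon)}}\right)=\min_{0\le\theta\le1}m^{n\theta^2}\varepsilon^{-n(1-\theta)^2/2}.\tag{1}$$
We show that a suitably centered polytope with $m$ inequalities can be relaxed, by a relative amount at most $\varepsilon$ in each right-hand side, to one with $O((m/\varepsilon)^\eta\,\Gamma(m,\varepsilon))$ faces. Here $n$ and $\eta>0$ are arbitrary and fixed. For $m=\varepsilon^{-\mu/2}$ we have
$$\Gamma(m,\varepsilon)=\varepsilon^{-\frac n2\cdot\frac{\mu}{\mu+1}}.$$
At $\mu=1$ this is $m^{n/2}$, and at $\mu=n-1$ it is $\varepsilon^{-(n-1)/2}$. For $2\le\mu<n-1$ it is smaller than both classical bounds by a power of $\varepsilon$. For example, $1/\varepsilon$ inequalities require at most $\varepsilon^{-n/3-o(1)}$ vertices. The exponent is optimal when $\mu$ is an integer and $\mu+1$ divides $n$.

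The relaxation is random, so the result is also a bound on smoothed complexity in the sense of Spielman and Teng [19]. Kelner and Spielman [17] used random right-hand sides to make the edges of a polytope long, and we use them for the same purpose. Devillers et al. [9] studied convex hulls of perturbed points, which is a different model.

Several other ideas in the proof have earlier sources. Playing volumes in a body against volumes in its polar is an idea found in Andrews [2] and in [3]. We use Macbeath regions as in Ewald, Larman and Rogers [12], and a quantitative form of the smallness of the singular set of a convex surface [1]. The entropy estimate is in the spirit of Shearer's lemma [7]. The choice of densest subsets comes from the principal partition of a matroid [14]. Constants are absorbed by taking large steps, as in induction on scales [15].

The paper is organized as follows. In Section 2 we formulate the problem, the algorithm and the upper bounds. In Section 3 we give the lower bounds. In Section 4 we prove the upper bounds.

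Throughout, $n\ge2$ is fixed, $B$ is the closed unit ball of $R^n$, and $[n]=\{1,\dots,n\}$. The vertex set of a polytope $P$ is $V(P)$. For an affine map $A$, $|A|$ is the absolute value of the determinant of its linear part. The letters $c$ and $C$ denote positive constants depending only on $n$ and $\eta$, whereas $C(t)$ depends only on $n$ and $t$. We write $H$ for entropy and $I$ for mutual information, with natural logarithms [8]. Besides the chain rule we use Gibbs' inequality: if $w>0$ and $\sum_xw(x)\le W$, then
$$H(X)\le E\ln\bigl(W/w(X)\bigr).\tag{2}$$

## 2. Relaxed vertex enumeration for the concave programming problem

We consider the problem
$$(P)\quad\begin{cases}\text{Minimize}&f(x)\\ \text{subject to}&\langle a_l,x\rangle\le1,\quad l=1,\dots,m.\end{cases}$$
We assume that the feasible set $D$ is bounded and that
$$-D\subset nD.\tag{3}$$
Every full-dimensional polytope satisfies (3) once its centroid, or the center of its largest inscribed ellipsoid, is taken as the origin. The function $f:2D\to[0,1]$ is concave and is accessed by evaluation. Redundant inequalities are allowed.

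Our main theorem is deterministic. It counts the vertices that are well separated from their neighbors.

DEFINITION 2.1. Let $P=\{x\in R^n:s_l(x)\ge0,\ l=1,\dots,m\}$ be a polytope, where the $s_l$ are affine and $s_l\le1$ on $P$. Let $0<\rho\le1/2$. A vertex $v$ is *$\rho$-robust* if

(i) exactly $n$ of the functions vanish at $v$, say those with indices $p_1<\dots<p_n$, and

(ii) for each $i\in[n]$, the point $z_i$ defined by $s_{p_i}(z_i)=\rho$ and $s_{p_j}(z_i)=0$ for $j\ne i$ belongs to $P$.

THEOREM 2.1. *For every $\eta>0$, the number of $\rho$-robust vertices of $P$ is at most $C\rho^{-\eta}\,\Gamma(m,\rho)$.*

A random perturbation makes a fixed proportion of the vertices robust, in expectation. This gives the next result.

THEOREM 2.2. *Let $D$ be bounded and satisfy (3). Let $0<\sigma\le1/2$, let $\xi_1,\dots,\xi_m$ be independent standard normal variables, and put*
$$D_\sigma:=\{x:\langle a_l,x\rangle\le1+\sigma\xi_l,\ l=1,\dots,m\}.$$
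*Then, for every $\eta>0$,*
$$E|V(D_\sigma)|\le C(m/\sigma)^\eta\,\Gamma(m,\sigma).$$

Put $\kappa:=\ln(8nm^{n+1})$ and $L:=\sqrt{2\kappa}$. For a tolerance $0<\varepsilon\le1/2$ we formulate the following algorithm.

ALGORITHM RVE

Step 1. Draw independent standard normal variables $\xi_1,\dots,\xi_m$, repeating until all $|\xi_l|\le L$. Put $\sigma:=\varepsilon/(4L)$ and $b_l:=(1+\sigma\xi_l)/(1-\varepsilon/4)$.

Step 2. Enumerate the vertices of $S:=\{x:\langle a_l,x\rangle\le b_l,\ l=1,\dots,m\}$. Choose $v\in V(S)$ with the least value of $f$.

Step 3. Return the point $y:=v/(1+\varepsilon)$ and the lower bound $f(v)$.

THEOREM 2.3. *Under the assumptions on problem $(P)$, the following hold for every $\eta>0$.*

(i) *$D\subset S\subset(1+\varepsilon)D$, and the expected number of faces of $S$, of all dimensions, is at most $C(m/\varepsilon)^\eta\,\Gamma(m,\varepsilon)$. The same bound holds for the expected number of evaluations of $f$.*

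(ii) *The point $y$ is feasible, and $f(v)\le\min f(D)\le f(y)\le f(v)+\varepsilon$.*

REMARK 2.1. The polytope $S$ is simple almost surely, so Step 2 can be carried out by pivoting, with $O(m)$ arithmetic operations per vertex [5]. Since $S$ does not depend on $f$, fixing a good outcome of Step 1 gives a deterministic choice of evaluation points with the same bound. The theorem also applies to each polytope of an outer approximation method, however its cuts were selected, provided $f$ is concave and normalized on the doubled polytope.

## 3. Lower bounds

Products of approximate balls show how far the upper bounds can be improved.

THEOREM 3.1. *Let $\mu$ be an integer with $1\le\mu\le n-1$, and let $k:=\lceil n/(\mu+1)\rceil$. For all sufficiently small $\varepsilon$ there is a polytope $D$, satisfying (3) and defined by at most $\varepsilon^{-\mu/2}$ inequalities, with the following properties.*

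(i) *Every polytope $S$ with $D\subset S\subset(1+\varepsilon)D$ has at least $c\,\varepsilon^{-(n-k)/2}$ vertices.*

(ii) *Every deterministic algorithm that finds a feasible $\varepsilon$-optimal solution of $(P)$ for every concave $f:2D\to[0,1]$, using values and supergradients of $f$, needs at least $c\,\varepsilon^{-(n-k)/2}$ evaluations in the worst case.*

*Proof.* Write $R^n=R^{d_1}\times\dots\times R^{d_k}$ with $1\le d_j\le\mu+1$. Let $W$ be the product of the unit balls of the factors. Let $\Sigma$ be the product of their unit spheres, a compact manifold of dimension $n-k$.

Put $\delta:=c_1\sqrt\varepsilon$, with $c_1\ge1$. In the $j$th sphere choose a maximal $\delta$-separated set $U_j$, and define $D$ by the inequalities $\langle u,x_j\rangle\le1$ for $u\in U_j$, $j=1,\dots,k$. Their number is $O(\delta^{-\mu})$, which is at most $\varepsilon^{-\mu/2}$ if $c_1$ is a sufficiently large constant. Every unit vector of $R^{d_j}$ has inner product at least $1-\delta^2/2$ with a member of $U_j$. Hence, for $\delta\le1/2$,
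$$W\subset D\subset(1+\delta^2)W,$$
and (3) follows.

We first prove (i). We have $W\subset S\subset(1+3\delta^2)W$. For each $u\in\Sigma$, some vertex $x$ of $S$ satisfies $\langle u,x\rangle\ge|u|^2=k$. Then
$$|x-u|^2\le k(1+3\delta^2)^2-k\le9k\delta^2.$$
Thus the balls of radius $3\sqrt k\,\delta$ about the vertices cover $\Sigma$, and there are at least $c\,\delta^{-(n-k)}$ vertices.

Next we prove (ii). Put $\tau:=\sqrt{12n}\,\delta$, which is at most $1$ for small $\varepsilon$. Choose a $3\tau$-separated set of $N\ge c\,\delta^{-(n-k)}$ points $u\in\Sigma$, and define
$$f_0(x):=1-\frac{|x|^2}{8n},\qquad f_u(x):=1-\frac{\max\{|x|^2,\ 2\langle u,x\rangle-k+\tau^2\}}{8n}.$$
These functions are concave and map $2D$ into $[0,1]$. Outside the ball $u+\tau B$ we have $f_u=f_0$. Since $|x|^2\le k+3n\delta^2$ on $D$, every feasible $x$ outside that ball satisfies
$$f_u(x)-f_u(u)\ge9\delta^2/8>\varepsilon.$$
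If the algorithm makes fewer than $N-1$ evaluations on $f_0$, it misses two of these disjoint balls. It then returns the same point for the two corresponding functions $f_u$, and fails for one of them. □

If $\mu+1$ divides $n$, then $n-k=n\mu/(\mu+1)$, so Theorems 2.3 and 3.1 give the same exponent of $1/\varepsilon$. For the other integers $\mu\le n-1$, the exponents differ by less than $1/2$.

## 4. Proof of the upper bounds

To prove Theorem 2.1, we describe a random robust vertex by a decreasing sequence of neighborhoods. At each step we tighten a group of its inequalities whose approximate rank is the smallest fraction $q$ of its size. When $q$ is small, the indices of these inequalities carry much information about the step, and the total information in the indices is at most $n\ln m$. When $q$ is large, the vertex lies near a corner of high codimension, where little volume is available. Balancing the two estimates gives (1).

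In Sections 4.1–4.5, $P$ is as in Definition 2.1, and "vertex" means $\rho$-robust vertex. We assume that one exists, so $P$ is full-dimensional.

### 4.1. CAPS, FRAMES AND TYPES

For a vertex $v$ with indices $p_1,\dots,p_n$ and a vector $\lambda\in(0,1]^n$, define the *cap*
$$K(v,\lambda):=\{x\in P:s_{p_i}(x)\le\lambda_i,\ i\in[n]\}.$$
It is a convex body. Since the $s_{p_i}$ vanish at $v$, we have for $t\ge1$
$$x\in P,\ \ s_{p_i}(x)\le t\lambda_i\ \ (i\in[n])\quad\Longrightarrow\quad x\in v+t\bigl(K(v,\lambda)-v\bigr).\tag{4}$$

An invertible affine map $A$ *fits* a convex body $K$ *with ratio $t$* if $A(B)\subset K\subset A(tB)$. Put $c_0:=4n$.

LEMMA 4.1. *There is a set $\mathcal A$ of invertible affine maps such that every convex body is fitted with ratio $c_0$ by some member of $\mathcal A$, and, for every $t\ge1$, is fitted with ratio $t$ by at most $C(t)$ members.*

*Proof.* Choose an open neighborhood $\Omega=\Omega^{-1}$ of the identity in the affine group so small that $\omega(B)\subset2B$ and $2nB\subset\omega(4nB)$ for all $\omega\in\Omega$. Let $\mathcal A$ be maximal subject to $A^{-1}A'\notin\Omega$ for distinct $A,A'\in\mathcal A$.

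Given $K$, John's theorem provides an affine map $G$ with $G(2B)\subset K\subset G(2nB)$. By maximality, $G\omega\in\mathcal A$ for some $\omega\in\Omega$. This map fits $K$ with ratio $4n$.

If $A$ and $A'$ both fit $K$ with ratio $t$, then $A^{-1}A'$ and its inverse map $B$ into $tB$. The maps with this property form a compact set. Cover it by $C(t)$ left translates of a neighborhood $\Omega'$ of the identity with $\Omega'^{-1}\Omega'\subset\Omega$. For fixed $A$, each translate contains $A^{-1}A'$ for at most one $A'\in\mathcal A$. □

For each convex body, fix one member of $\mathcal A$ that fits it with ratio $c_0$, and call it the *frame* of the body. Let $A=A(v,\lambda)$ be the frame of $K(v,\lambda)$. The *normalized functions* of $(v,\lambda)$ are
$$\varphi_i(z):=s_{p_i}(Az)/\lambda_i=\langle g_i,\,z-A^{-1}v\rangle,\qquad i\in[n].\tag{5}$$
They lie between $0$ and $1$ on $B$. Hence $|g_i|\le1$ and $0\le\varphi_i(0)\le1$. Moreover $|A^{-1}v|\le c_0$.

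The vectors $g_i$ are linearly independent, but they may be nearly dependent. We record this by a matroid. For each integer $T\ge2$, let $R(T)\ge2$ be a power of $2$, to be specified in (10).

We say that $g=(g_1,\dots,g_n)$ has *type* $(M,T)$, where $M$ is a matroid on $[n]$, if the following hold for every independent set $J$ of $M$:
$$\Bigl|\sum_{j\in J}\alpha_jg_j\Bigr|\ge\frac{|\alpha|}{T}\quad\text{for all }\alpha\in R^J,\tag{6}$$
$$\operatorname{dist}\bigl(g_i,\operatorname{span}\{g_j:j\in J\}\bigr)\le\frac1{2c_0R(T)}\quad\text{if }J\cup\{i\}\text{ is dependent}.\tag{7}$$

LEMMA 4.2. *There is $T_*$, depending only on $n$ and the function $R$, such that every $g\in B^n$ has a type with $T\le T_*$.*

*Proof.* Given $g$, let $M$ be its matroid of exact linear dependencies. Choose $T$ so that (6) holds with $2/T$ in place of $1/T$. The distances in (7) vanish at $g$ and are continuous near $g$. Thus every tuple in a neighborhood of $g$ has type $(M,T)$. Finitely many such neighborhoods cover the compact set $B^n$. □

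We fix one such type for each $g$. This defines the type of $(v,\lambda)$.

### 4.2. A PROCEDURE FOR SHRINKING THE CAPS

For a matroid $M$ on $[n]$, put
$$q(M):=\min_{\emptyset\ne F\subset[n]}\frac{\operatorname{rank}F}{|F|},$$
and fix a minimizing set $F(M)$. We have $q(M)=1$ exactly when $[n]$ is independent.

Edmonds' theorem [11] states that a nonnegative vector $x$ with $\sum_{i\in X}x_i\le\operatorname{rank}X$ for all $X$ is a convex combination of indicator vectors of independent sets. With $q=q(M)$ and $F=F(M)$, it has two consequences.

(a) There is a random independent set containing each element of $[n]$ with probability $q$.

(b) There is a random basis of $F$ containing each element of $F$ with probability $q$.

For (b), intersect the set in (a) with $F$. The intersection is independent and has expected size $\operatorname{rank}F$, so it is a basis of $F$ with probability one.

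The following procedure is used only in the proof.

PROCEDURE SHRINK (for a vertex $v$)

Step 0. Set $\lambda:=(1,\dots,1)$.

Step $t$ ($t\ge1$). Let $(M,T)$ be the type of $(v,\lambda)$. If $q(M)=1$, stop. Otherwise divide $\lambda_i$ by $R(T)$ for every $i\in F(M)$, and go to step $t+1$.

The initial cap is $P$, so the initial frame does not depend on $v$.

LEMMA 4.3. *Throughout the procedure, $\lambda_i\ge\rho$ for all $i$. In particular, the procedure stops.*

*Proof.* Suppose the assertion holds before a step, and let $i\in F(M)$. Since $q(M)<1$, property (b) gives a basis $J$ of $F(M)$ that omits $i$. By (7),
$$g_i=\sum_{j\in J}\alpha_jg_j+u,\qquad|u|\le\frac1{2c_0R(T)}.$$
The point $z_i$ of Definition 2.1 lies in $K(v,\lambda)$, and the $\varphi_j$ with $j\in J$ vanish at $A^{-1}z_i$. Therefore
$$\rho/\lambda_i=\varphi_i(A^{-1}z_i)=\langle u,\,A^{-1}z_i-A^{-1}v\rangle\le1/R(T).$$
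Thus $\lambda_i/R(T)\ge\rho$. □

### 4.3. TWO VOLUME ESTIMATES

Put
$$\Delta(v,\lambda):=|\det(g_1,\dots,g_n)|=\frac{|A(v,\lambda)|\;|\det(\nabla s_{p_1},\dots,\nabla s_{p_n})|}{\lambda_1\cdots\lambda_n}.\tag{8}$$
When the procedure stops, (6) gives $\Delta(v,\lambda)\ge T_*^{-n}$.

LEMMA 4.4. *For fixed $\lambda$ and $A$, the sum of $\Delta(v,\lambda)$ over the vertices with $A(v,\lambda)=A$ is at most $n!\operatorname{vol}B$.*

*Proof.* The simplex with vertices $0,g_1,\dots,g_n$ lies in $B$ and in the inner normal cone of $A^{-1}P$ at $A^{-1}v$. The cones at distinct vertices have disjoint interiors. □

The second estimate is the source of the gain from large rank.

LEMMA 4.5. *Fix $\lambda,\lambda'\in(0,1]^n$ with $\lambda'\le\lambda$, a frame $A$ and a type $(M,T)$. Let $\mathcal W$ be the set of vertices $v$ for which $(v,\lambda)$ has this frame and type. Let $\mathcal A':=\{A(v,\lambda'):v\in\mathcal W\}$. Then*
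$$\sum_{A'\in\mathcal A'}|A'|\le C(T)\,|A|\prod_{i=1}^n(\lambda_i'/\lambda_i)^{q(M)}.$$

*Proof.* We first bound the volume of the union of the smaller caps. Put $\delta_i:=\lambda_i'/\lambda_i$. By (a), some independent set $J$ satisfies
$$\prod_{i\in J}\delta_i\le\prod_{i=1}^n\delta_i^{q(M)}.$$
Renumber so that $J=\{1,\dots,r\}$ and $\delta_1\le\dots\le\delta_r$.

Let $g_i(v)$ denote the vectors in (5) for $(v,\lambda)$. Split $\mathcal W$ into $C(T)$ groups, in each of which every $g_i(v)$ varies by at most $1/(2nT)$. Fix a group, let $\bar g_i$ be the vectors of one of its members, and put $E_j:=\operatorname{span}\{\bar g_1,\dots,\bar g_j\}$ for $j\le r$. Let $U\subset c_0B$ be the union of the sets $A^{-1}K(v,\lambda')$ over the group.

Take $z\in A^{-1}K(v,\lambda')$ and $z'\in A^{-1}K(v',\lambda')$, with $v,v'$ in the group, and suppose that $w:=z-z'\in E_j$. The normalized functions are nonnegative on $A^{-1}P$. Hence $\langle g_i(v),w\rangle\le\delta_i$ and $\langle g_i(v'),-w\rangle\le\delta_i$. It follows that
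$$|\langle\bar g_i,w\rangle|\le\delta_j+\frac{|w|}{2nT},\qquad i\le j.$$
By (6), $w=\sum_{i\le j}\alpha_i\bar g_i$ with $|\alpha|\le T|w|$. Therefore
$$|w|^2=\sum_{i\le j}\alpha_i\langle\bar g_i,w\rangle\le nT\delta_j|w|+|w|^2/2,$$
and so $|w|\le2nT\delta_j$.

Thus each translate of $E_j$ meets $U$ in a set of diameter at most $2nT\delta_j$. By Fubini's theorem and induction on $j$, this intersection has $j$-dimensional volume at most $\prod_{i\le j}2nT\delta_i$. Integrating over the remaining directions and summing over the groups, we obtain
$$\operatorname{vol}\bigcup_{v\in\mathcal W}K(v,\lambda')\le C(T)\,|A|\prod_{i=1}^n\delta_i^{q(M)}.\tag{9}$$

Next we show that the ellipsoids $A'(B/2)$, $A'\in\mathcal A'$, have bounded overlap. Let $A'=A(v,\lambda')$ and $x=A'z$ with $|z|\le1/2$. Consider the Macbeath region $N_x:=P\cap(2x-P)$. It contains $A'(z+B/2)$. On $N_x$ we have $s_{p_i}\le2s_{p_i}(x)\le2\lambda_i'$, so (4) gives $N_x\subset A'(3c_0B)$. Hence $A'$ fits $x+4(N_x-x)$ with ratio $15c_0$.

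This body depends only on $x$ and $P$. By Lemma 4.1, $x$ lies in at most $C(15c_0)$ of the ellipsoids. All of them lie in the union in (9), which proves the lemma. □

### 4.4. THE ENTROPY OF ONE STEP

Let $v$ now be a uniformly random vertex, so that $p_1,\dots,p_n$ are random indices. For each $T$, fix a partition of $[0,1]\times B$ into $C(T)$ cells of diameter at most
$$\gamma(T):=\frac1{4c_0nT}.$$

We record the run of the procedure by labels. Let $Y_0$ be the initial type. Suppose step $t$ starts with type $(M,T)$ and changes $\lambda$ to $\lambda'$. Let $Y_t'$ consist of the frame $A(v,\lambda')$ and the $n$ cells, in the partition for $T$, containing the coefficients $(\varphi_i(0),g_i)$ of the normalized functions of $(v,\lambda')$. Let $Y_t$ consist of $Y_t'$ and the type of $(v,\lambda')$.

The history $(Y_0,\dots,Y_{t-1})$ determines the vector $\lambda$, the frame and the type at the start of step $t$. It therefore determines whether the procedure stops there and, if it does not, the vector $\lambda'$.

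LEMMA 4.6. *Condition on a history $(Y_0,\dots,Y_{t-1})$ whose last type $(M,T)$ has $q(M)<1$. Under the conditional distribution,*
$$H(Y_t')\le q(M)\sum_{i=1}^nI(p_i;Y_t')+C_1(T),$$
*where $C_1(T)$ depends only on $n$ and $T$, and not on the function $R$.*

*Proof.* Let $A$ be the current frame, put $Z:=P\cap A(c_0B)$, and fix a basis $J$ of $F:=F(M)$. We first show that the indices in the positions of $J$ nearly determine the new frame, even when they are taken from different vertices.

Let $v$ have the given history. Put $A':=A(v,\lambda')$ and $h_i:=s_{p_i}/\lambda_i'$. For $i\notin F$, formula (5) gives $h_i\le2c_0$ on $Z$.

For $i\in F\setminus J$, project $g_i$ orthogonally onto the span of the $g_j$, $j\in J$, where these vectors belong to $(v,\lambda)$. By (6), the coefficients of the projection are at most $T$ in absolute value. By (7), the residual has length at most $1/(2c_0R(T))$. Hence $\varphi_i\le T\sum_{j\in J}\varphi_j+1/R(T)$ on $A^{-1}Z$. Multiplying by $R(T)$ and combining the cases, we get
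$$\max_ih_i(x)\le2c_0+T\sum_{j\in J}h_j(x),\qquad x\in Z.$$
By (4), every $x=A'z\in Z$ therefore satisfies
$$|z|\le5c_0^2+2c_0T\sum_{j\in J}h_j(x).$$

For each $j\in J$, take any vertex $v_j$ with the same history and the same value of $Y_t'$ as $v$. Put $\tilde p_j:=p_j(v_j)$ and $\tilde h_j:=s_{\tilde p_j}/\lambda_j'$, and define
$$\tilde K:=\{x\in Z:\tilde h_j(x)\le1,\ j\in J\}.$$
All these vertices have the same new frame, so $A'(B)\subset\tilde K$. Their recorded cells also agree, so
$$|h_j(A'z)-\tilde h_j(A'z)|\le\gamma(T)(1+|z|).$$
Consequently, if $A'z\in\tilde K$, then
$$|z|\le5c_0^2+2c_0nT+(1+|z|)/2.$$
Thus $A'$ fits $\tilde K$ with ratio $10c_0^2+4c_0nT+1$.

The body $\tilde K$ depends only on the history and on $\tilde p:=(\tilde p_j)_{j\in J}$. By Lemma 4.1 and the bound on the number of cells, at most $e^{C_1(T)}$ values of $Y_t'$ are compatible with a given $\tilde p$, for a suitable constant $C_1(T)$.

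Now, given $Y_t'$, draw the $v_j$ independently from the conditional distribution of $v$. Each pair $(\tilde p_j,Y_t')$ has the same distribution as $(p_j,Y_t')$. By conditional independence,
$$H(Y_t')-C_1(T)\le I(\tilde p;Y_t')=H(\tilde p)-\sum_{j\in J}H(\tilde p_j\mid Y_t')\le\sum_{j\in J}I(p_j;Y_t').$$
This also holds if $J$ is empty. Averaging over the random basis in (b) completes the proof. □

Let $\nu$ be the number of matroids on $[n]$. We now choose the powers of two $R(T)$ so that
$$\eta\ln R(T)\ge C_1(T)+\ln(\nu T^2).\tag{10}$$
This is possible because $C_1$ does not depend on $R$. The number $T_*$ of Lemma 4.2 then depends only on $n$ and $\eta$.

### 4.5. COUNTING THE ROBUST VERTICES

*Proof of Theorem 2.1.* Let $0=q_1<q_2<\dots<q_N<1$ be the fractions $a/b$ with integers $0\le a<b\le n$. A shrinking step belongs to *phase $k$* if the largest value of $q(M)$ used up to and including that step is $q_k$. The phases occur in order, and some may be empty. Every step of phase $k$ has $q(M)\le q_k$, and the first step of a nonempty phase $k$ has $q(M)=q_k$.

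Let $\mathcal Y_k$ be the history at the end of phase $k$, with $\mathcal Y_0=Y_0$. Let $\lambda^k$, $A^k$ and $X^k$ be the vector, the frame and the type at that time. Define
$$e_k:=H(\mathcal Y_k\mid\mathcal Y_{k-1}),\qquad i_k:=\sum_{j=1}^nI(p_j;\mathcal Y_k\mid\mathcal Y_{k-1}),\qquad \ell_k:=E\sum_{j=1}^n\ln\frac{\lambda_j^{k-1}}{\lambda_j^k}.$$
The chain rule and Lemma 4.3 give
$$\sum_ki_k\le n\ln m,\qquad\sum_k\ell_k\le n\ln(1/\rho).\tag{11}$$
Since $\Delta(v,\lambda^N)\ge T_*^{-n}$, Lemma 4.4 gives $H(v\mid\lambda^N,A^N)\le C$. Also $H(Y_0)\le C$. Therefore
$$H(v)\le\sum_ke_k+C.\tag{12}$$

First we show that
$$e_k\le q_ki_k+\eta\ell_k+C.\tag{13}$$
The previous history determines whether step $t$ belongs to phase $k$. Hence, by the chain rule, $e_k$ is the expected sum of the conditional entropies of $Y_t$ over the steps of that phase. The quantity $i_k$ is the corresponding sum of conditional mutual informations.

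Apply Lemma 4.6 to each step, and use $I(p_j;Y_t')\le I(p_j;Y_t)$. By (2), the new type $(M',T')$ adds at most $E\ln(\nu T'^2)$ to the entropy. Charge this amount to the following step, except at the last step of the phase, where it is at most $C$. A step with parameter $T$ is then charged at most $C_1(T)+\ln(\nu T^2)$. It decreases $\sum_j\ln\lambda_j$ by at least $\ln R(T)$. Thus (10) gives (13).

Next we show that, for every $k$,
$$\sum_{j\ge k}e_j\le\frac12\sum_{j\ge k}(1-q_j)\ell_j+C\ln\ln(4/\rho).\tag{14}$$
The histories are functions of $v$, so the left-hand side is at most $H(v\mid\mathcal Y_{k-1})$. We bound this entropy in two ways. Put
$$\beta:=E\ln\bigl(|A^{k-1}|/|A^N|\bigr).$$
By Lemma 4.4 and (2), followed by (8) and $\Delta(v,\lambda^N)\ge T_*^{-n}$,
$$H(v\mid\mathcal Y_{k-1})\le E\ln\frac1{\Delta(v,\lambda^{k-1})}+C\le\sum_{j\ge k}\ell_j-\beta+C.\tag{15}$$

For the second bound, we reveal only the triples $(\lambda^j,A^j,X^j)$ for $j=k,\dots,N$, and then $v$. Each coordinate of $\lambda^j$ is a power of $2$ in $[\rho,1]$. Hence $H(\lambda^j)+H(X^j)\le C\ln\ln(4/\rho)$. Lemma 4.5 and (2) give
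$$H(A^j\mid\lambda^{j-1},A^{j-1},X^{j-1},\lambda^j)\le E\ln\frac{|A^{j-1}|}{|A^j|}-q_j\ell_j+C.$$
Indeed, if phase $j$ is nonempty, the matroid of $X^{j-1}$ has $q(M)=q_j$, and if it is empty, $\lambda^j=\lambda^{j-1}$. Summing over $j$, we obtain
$$H(v\mid\mathcal Y_{k-1})\le\beta-\sum_{j\ge k}q_j\ell_j+C\ln\ln(4/\rho).\tag{16}$$
The average of (15) and (16) gives (14).

Finally, fix $\theta\in[0,1]$. Put $w_k:=0$ if $q_k\le\theta^2$, and $w_k:=1-\theta^2/q_k$ otherwise. These weights are nondecreasing and lie in $[0,1]$. Since $q+\theta^2/q\ge2\theta$ for $q>0$, they satisfy
$$(1-w_k)q_k\le\theta^2,\qquad w_k(1-q_k)\le(1-\theta)^2.$$
Multiply (13) by $1-w_k$ and (14) by $w_k-w_{k-1}$, where $w_0:=0$, and add over $k$. By (11) and (12),
$$H(v)\le n\theta^2\ln m+n\left(\frac{(1-\theta)^2}2+\eta\right)\ln\frac1\rho+C\ln\ln\frac4\rho.$$
The number of robust vertices is $e^{H(v)}$. Replacing $\eta$ by $\eta/(2n)$ and minimizing over $\theta$ as in (1) proves the theorem. □

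### 4.6. RANDOM RIGHT-HAND SIDES

*Proof of Theorem 2.2.* The set $D_\sigma$ is bounded, and almost surely exactly $n$ inequalities are active at each of its vertices. Put
$$\vartheta:=\frac1{8n(\kappa+1)(L+2)}.$$
Call a vertex *crowded* if some inactive inequality has slack less than $\sigma\vartheta$ there.

We first bound the expected number of crowded vertices. Let $\phi$ be the standard normal density, and put $\Lambda(t):=-\ln\Pr(\xi>t)$. The standard estimate $\Pr(\xi>t)\ge\phi(t)/(1+t)$ for $t\ge0$ implies
$$\Lambda'(t)\le2(1+|t|)\Lambda(t),\qquad t\in R.\tag{17}$$
Indeed, for $t\ge0$ we have $\Lambda'(t)\le1+t$ and $\Lambda(t)\ge\ln2$. For $t\le0$ we have $\Lambda'(t)\le2\phi(t)$ and $\Lambda(t)\ge\Pr(\xi\le t)\ge\phi(t)/(1+|t|)$.

Fix $n$ inequalities with independent normals and condition on their right-hand sides. Let $x$ be the point where they are all active. For the other indices $l$, put $t_l:=(\langle a_l,x\rangle-1)/\sigma$, and let
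$$\psi(s):=\sum_l\Lambda(t_l+s).$$
Then $x$ is a vertex with probability $e^{-\psi(0)}$, and a crowded vertex with probability $e^{-\psi(0)}-e^{-\psi(\vartheta)}$.

If $\psi(0)>\kappa$, the latter probability is at most $e^{-\kappa}$. Otherwise every $t_l\le L$, because $\Lambda(t)\ge t^2/2$ for $t\ge0$. For $t<-L$ we have $\Lambda'(t)\le2\phi(L)\le1/m$. Together with (17), this gives $\psi'\le2(L+2)(\psi+1)$ on $[0,1]$. Hence
$$\psi(\vartheta)-\psi(0)\le(\kappa+1)\bigl(e^{2(L+2)\vartheta}-1\bigr)\le\frac1{2n}.$$
Summing over the choices of $n$ inequalities, we find that the expected number of crowded vertices is at most
$$\frac1{2n}E|V(D_\sigma)|+m^ne^{-\kappa}.\tag{18}$$

Next, let $G$ be the event that all $|\xi_l|\le L$. Its complement has probability at most $2me^{-\kappa}=1/(4nm^n)$. On $G$ we have $D_\sigma\subset(1+L)D$. By (3), all slacks on $D_\sigma$ are then at most $(n+1)(1+L)$. Divide the slacks by this number to obtain functions $s_l$ as in Definition 2.1, and put
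$$\rho:=\frac{\sigma\vartheta}{(n+1)(1+L)}.$$

If a vertex is not $\rho$-robust, then one of its edges ends before reaching the corresponding point $z_i$. The other end of that edge is crowded. Every vertex has $n$ neighbors, so on $G$ the number of non-robust vertices is at most $n$ times the number of crowded ones. Outside $G$ there are at most $m^n$ vertices. Theorem 2.1 and (18) now give
$$E|V(D_\sigma)|\le C\rho^{-\eta}\,\Gamma(m,\rho)+\tfrac12E|V(D_\sigma)|+1.$$
We have $\sigma/\rho\le C\ln^2m$, and (1) gives $\Gamma(m,\rho)\le(\sigma/\rho)^{n/2}\,\Gamma(m,\sigma)$. The logarithmic factors are absorbed by $Cm^\eta$. □

*Proof of Theorem 2.3.* In Step 1 we have $1\le b_l\le1+\varepsilon$, so $D\subset S\subset(1+\varepsilon)D$. The polytope $S$ is a dilate of $D_\sigma$ conditioned on $G$, and $\Pr(G)\ge3/4$. Theorem 2.2 and the inequality $\Gamma(m,\sigma)\le(4L)^{n/2}\,\Gamma(m,\varepsilon)$ give the bound for the vertices, after adjusting $\eta$. A simple polytope has at most $2^n$ faces through each vertex. This proves (i).

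By concavity, $f(v)=\min f(S)\le\min f(D)$. The inclusion $S\subset(1+\varepsilon)D$ gives $y\in D$. Since $v=(1-\varepsilon)y+\varepsilon(2y)$ and $0\le f\le1$ on $2D$,
$$f(v)\ge(1-\varepsilon)f(y)+\varepsilon f(2y)\ge f(y)-\varepsilon.$$
This proves (ii). □

## 5. Conclusions

We have bounded the number of faces of a relaxed polytope, in fixed dimension, jointly in terms of the number of inequalities and the tolerance. The bound is achieved by perturbing only the right-hand sides. It yields a method for concave minimization over a polytope that returns a feasible solution with a certified error and does not need to identify redundant inequalities.

For $m=\varepsilon^{-\mu/2}$, where $\mu$ is a positive integer and $\mu+1$ divides $n$, the worst-case number of vertices is $\varepsilon^{-n\mu/(2\mu+2)+o(1)}$. The same is true of the worst-case number of evaluations for deterministic algorithms. For the other integers $\mu\le n-1$, the upper and lower exponents differ by less than $1/2$.

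We have not determined the exact exponent for non-integral $\mu$, where Theorem 3.1 applies only with $\lfloor\mu\rfloor$. The constants depend on a compactness argument and are not explicit. We also do not know whether the factor $(m/\varepsilon)^\eta$ can be removed.

## References

1. Anderson, R.D. and Klee, V.L. (1952), Convex Functions and Upper Semi-Continuous Collections, *Duke Mathematical Journal* 19, 349–357.
2. Andrews, G.E. (1963), A Lower Bound for the Volume of Strictly Convex Bodies with Many Boundary Lattice Points, *Transactions of the American Mathematical Society* 106, 270–279.
3. Arya, R., Arya, S., da Fonseca, G.D. and Mount, D.M. (2019), Optimal Bound on the Combinatorial Complexity of Approximating Polytopes, arXiv:1910.14459.
4. Arya, S. and Mount, D.M. (2023), Optimal Volume-Sensitive Bounds for Polytope Approximation, arXiv:2303.09586.
5. Avis, D. and Fukuda, K. (1992), A Pivoting Algorithm for Convex Hulls and Vertex Enumeration of Arrangements and Polyhedra, *Discrete and Computational Geometry* 8, 295–313.
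6. Bronshtein, E.M. and Ivanov, L.D. (1975), The Approximation of Convex Sets by Polyhedra, *Siberian Mathematical Journal* 16, 852–853.
7. Chung, F.R.K., Graham, R.L., Frankl, P. and Shearer, J.B. (1986), Some Intersection Theorems for Ordered Sets and Graphs, *Journal of Combinatorial Theory A* 43, 23–37.
8. Cover, T.M. and Thomas, J.A. (2006), *Elements of Information Theory*, 2nd ed., Wiley, Hoboken.
9. Devillers, O., Glisse, M., Goaoc, X. and Thomasse, R. (2016), Smoothed Complexity of Convex Hulls by Witnesses and Collectors, *Journal of Computational Geometry* 7(2), 101–144.
10. Dudley, R.M. (1974), Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *Journal of Approximation Theory* 10, 227–236.
11. Edmonds, J. (1971), Matroids and the Greedy Algorithm, *Mathematical Programming* 1, 127–136.
12. Ewald, G., Larman, D.G. and Rogers, C.A. (1970), The Directions of the Line Segments and of the $r$-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space, *Mathematika* 17, 1–20.
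13. Falk, J.E. and Hoffman, K.R. (1976), A Successive Underestimation Method for Concave Minimization Problems, *Mathematics of Operations Research* 1, 251–259.
14. Fujishige, S. (1980), Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector, *Mathematics of Operations Research* 5, 186–196.
15. Guth, L. (2015), A Short Proof of the Multilinear Kakeya Inequality, *Mathematical Proceedings of the Cambridge Philosophical Society* 158, 147–153.
16. Horst, R. and Tuy, H. (1990), *Global Optimization*, Springer-Verlag, Berlin.
17. Kelner, J.A. and Spielman, D.A. (2006), A Randomized Polynomial-Time Simplex Algorithm for Linear Programming, *Proceedings of the 38th ACM Symposium on Theory of Computing*, 51–60.
18. McMullen, P. (1970), The Maximum Numbers of Faces of a Convex Polytope, *Mathematika* 17, 179–184.
19. Spielman, D.A. and Teng, S.-H. (2004), Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time, *Journal of the ACM* 51, 385–463.
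20. Thieu, T.V., Tam, B.T. and Ban, V.T. (1983), An Outer Approximation Method for Globally Minimizing a Concave Function over a Compact Convex Set, *Acta Mathematica Vietnamica* 8, 21–40.
21. Yamada, S. and Tanaka, T. (1999), An Outer Approximation Algorithm Guaranteeing Feasibility of Solutions and Approximate Accuracy of Optimality, *Journal of Global Optimization* 14, 267–281.
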